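Claude

*Autonomous unpublished manuscript*

UDC 519.856

# A short convergence proof for dual mirror descent in mixed models of flow distribution

**Abstract**

Gasnikov, Gasnikova and Nesterov apply composite mirror descent to the dual of the equilibrium problem in a network with both Beckmann edges and capacitated edges. They state two convergence theorems, one for each of two rules for recovering the flow. We treat both rules by one inequality, obtained by squaring the equation of a step and summing. For the constant step that they prescribe in mixed models, this proves their second theorem in full, with at most half the iteration bound. It also proves the upper bounds on the duality gap and the primal objective in their first theorem. The rest of the first theorem follows whenever the recovered flow is feasible, and a three-edge example shows that it is false in general. Their adaptive step is covered once it is normalized by a subgradient of the whole dual objective. Without this change both theorems can fail.

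**Keywords:** traffic equilibrium, mixed model, composite mirror descent, primal recovery.

## 1. Introduction

In the Beckmann model the cost of an edge grows with its flow. In the stable dynamics model [2] the cost stays constant until the flow reaches a capacity. A mixed model has edges of both kinds, and its equilibrium solves a convex program. Gasnikov, Gasnikova and Nesterov [1] solve the dual program by composite mirror descent and recover the flow from the subgradients. Their Theorems 1 and 2 bound the number of iterations for two recovery rules.

The proofs in [1], and the later ones for universal methods [3, 4], have two stages. First, a convergence theorem from the literature compares the dual value with the minimum of an accumulated model of the objective. Then this minimum is estimated. In [1] the second stage uses Lagrange multipliers and nested auxiliary problems for the first rule. For the second rule it uses a minimization over a ball and an argument taken from two further papers. The shortest version known to us is that of Kubentayeva and Gasnikov [4, Lemmas 3.1 and 3.3]. It keeps both stages and treats the two pure models separately.

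Our proof needs neither stage. Each step of the method already produces a flow that respects the capacities. When the equation of the step is squared, the cross terms are values of the primal and dual objectives, and the squared norms of the iterates telescope. The resulting inequality serves both kinds of edges and both recovery rules.

Two assertions of [1] cannot be proved as printed. The first recovery rule may violate flow conservation, and three of the six inequalities in [1, Theorem 1] may then fail (Remark 1). The adaptive step, which [1] retains for the pure stable dynamics model, needs a different normalization (Remark 2). We give counterexamples and prove corrected statements.

The ingredients have precedents. Squaring a queue recursion is the basis of drift-plus-penalty analysis; see Neely [5]. Nedić and Ozdaglar [6] bound the constraint violation of an average by the last multiplier. The index shift in the composite term is as in Duchi et al. [7]. The closest relative of our inequality (10) is Gutman and Peña [8, Proposition 1], which is proved by induction and contains the conjugate of the whole objective in place of a primal value. A quadratic violation term like the one in (8) appears in [4]. None of these results is used below.

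Section 2 fixes the primal and dual problems. Section 3 proves the basic inequality and applies it to the first recovery rule. Section 4 applies it to the second. Section 5 discusses the choice of steps and the role of duality.

## 2. The equilibrium problem in a mixed model

Let $\Gamma=(V,E)$ be a directed graph. Each origin–destination pair $w\in W$ has a demand $d_w>0$ and a finite nonempty set of paths $P_w$. Let $X$ be the set of nonnegative path flows that meet the demands, and let $\Theta$ be the edge–path incidence matrix. The corresponding edge flows form the polytope $\Theta X$. All norms are Euclidean.

An edge $e\in E\setminus E'$ has a continuous nondecreasing cost $\tau_e$ on $[0,\infty)$, with $\tau_e(0)=\bar t_e\ge0$. An edge $e\in E'$ has a capacity $\bar f_e$ and a free-flow cost $\bar t_e\ge 0$; for such an edge we put $\tau_e\equiv\bar t_e$. Set

$$\Psi(f)=\sum_{e\in E}\int_0^{f_e}\tau_e(z)\,dz,\qquad Q=\{g\ge0:\ g_e\le\bar f_e\ \text{ for } e\in E'\}.$$

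The function $\Psi$ is convex and nondecreasing on the whole nonnegative orthant, with gradient $\tau(f)=(\tau_e(f_e))_{e\in E}$. The primal problem is

$$\Psi_*=\min\{\Psi(f):\ f\in\Theta X\cap Q\}. \tag{1}$$

Let $T_w(t)$ be the length of a shortest path in $P_w$ under edge weights $t$. Put

$$F(t)=-\sum_{w\in W}d_wT_w(t)=-\min_{f\in\Theta X}\langle t,f\rangle,\qquad h(t)=\sup_{g\in Q}\{\langle t,g\rangle-\Psi(g)\}=\sum_{e\in E}\sigma_e^*(t_e).$$

Each $\sigma_e^*$ is nonnegative and vanishes for $t_e\le\bar t_e$. For $e\in E'$ it equals $\bar f_e\,(t_e-\bar t_e)_+$. The dual problem is

$$\Upsilon_*=\min_{t\ge\bar t}\Upsilon(t),\qquad \Upsilon=F+h. \tag{2}$$

As in [1], problem (1) is assumed feasible and $t^*$ denotes a solution of (2). The duality relation $\Upsilon_*=-\Psi_*$ is classical; Remark 3 gives a proof.

The definitions of $F$ and $h$ give

$$F(t)\ge-\langle t,f\rangle\quad(f\in\Theta X),\qquad h(t)+\Psi(g)\ge\langle t,g\rangle\quad(g\in Q). \tag{3}$$

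We use the standard equality cases [9, Theorem 23.5]. If $-f\in\partial F(t)$, then $f\in\Theta X$ and the first inequality is an equality. If $g\in\partial h(t)$, then $g\in Q$ and the second is an equality.

## 3. The first recovery rule: the clipped average

The method of [1] starts at $t^0=\bar t$. For $k=0,\dots,N$ it takes a shortest-path flow $f^k\in-\partial F(t^k)$ and a step $\gamma_k>0$, and sets

$$t^{k+1}=\arg\min_{t\ge\bar t}\Big\{\gamma_k\big(h(t)-\langle f^k,t\rangle\big)+\tfrac12\|t-t^k\|^2\Big\}. \tag{4}$$

Up to a constant, the objective in (4) is $\gamma_kh(t)+\frac12\|t-t^k-\gamma_kf^k\|^2$. Since $t^k+\gamma_kf^k\ge\bar t$ and $\sigma_e^*$ is constant below $\bar t_e$, its unconstrained minimizer already satisfies $t\ge\bar t$. The optimality condition is therefore

$$t^{k+1}+\gamma_kg^k=t^k+\gamma_kf^k,\qquad g^k\in\partial h(t^{k+1}). \tag{5}$$

Fix $\varepsilon>0$. All sums over $k$ run from $0$ to $N$. Write

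$$S=\sum_k\gamma_k,\qquad \tilde M_N^2=\frac{\varepsilon(N+1)}{S},\qquad (\hat t,\hat f,\hat g)=\frac1S\sum_k\gamma_k\,(t^k,f^k,g^k).$$

Thus $\hat f\in\Theta X$ and $\hat g\in Q$. Call the steps *admissible* if

$$\sum_k\gamma_k^2M_k^2\le\varepsilon S \tag{6}$$

in one of the following two settings:

- **(a)** $M_k=\|f^k\|$ and $\gamma_0\ge\dots\ge\gamma_N$;
- **(b)** $M_k=\|f^k-q^k\|$ for some $q^k\in\partial h(t^k)$, for example $q^0=0$ and $q^k=g^{k-1}$.

For mixed models, [1] prescribes the constant step $\gamma_k=\varepsilon\big/\big(\frac1{N+1}\sum_jM_j^2\big)$. It is admissible under (a), and $\tilde M_N^2$ is then the arithmetic mean of the $M_k^2$, as in [1]. The adaptive step $\gamma_k=\varepsilon/M_k^2$ is admissible under (b), and $\tilde M_N^2$ is then their harmonic mean. (If $M_k=0$ in (b), the pair $f^k,t^k$ is already optimal.)

The first rule of [1] recovers a flow $\check f$ with $\check f_e=\hat f_e$ on $E\setminus E'$ and $\check f_e=\bar f_e-s_e$ on $E'$. After separation of variables, $s_e$ is the multiplier of the constraint in $\min_{u\ge0}\{(\bar f_e-\hat f_e)u+u^2/(2S)\}$. Hence $s_e=(\bar f_e-\hat f_e)_+$, and the rule clips the average at the capacities:

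$$\check f=\hat f-v,\qquad v_e=(\hat f_e-\bar f_e)_+\ \ (e\in E'),\qquad v_e=0\ \ (e\notin E'). \tag{7}$$

Finally, put

$$\rho_N^2=\frac12\sum_{e\in E\setminus E'}\big(\tau_e(\hat f_e)-\bar t_e\big)^2 .$$

**Lemma 1.** *For admissible steps and any $N\ge0$,*

$$\Upsilon(\hat t)+\Psi(\hat f)+\frac S2\|v\|^2\le\frac\varepsilon2+\frac{\rho_N^2}{S}. \tag{8}$$

**Proof.** In setting (a), take squared norms in (5) and drop $\gamma_k^2\|g^k\|^2$:

$$\gamma_k\big[\langle t^{k+1},g^k\rangle-\langle t^k,f^k\rangle\big]\le\tfrac12\|t^k\|^2-\tfrac12\|t^{k+1}\|^2+\tfrac12\gamma_k^2M_k^2. \tag{9}$$

By the equality cases of (3), the bracket is $F(t^k)+h(t^{k+1})+\Psi(g^k)$. Moreover $\sum_k\gamma_kh(t^{k+1})\ge\sum_k\gamma_kh(t^k)$, because $h\ge0$, $h(t^0)=0$ and the steps do not increase.

In setting (b), subtract $\gamma_kq^k$ from both sides of (5) before squaring. This gives (9) with $h(t^{k+1})$ in the bracket replaced by $h(t^{k+1})-\langle q^k,t^{k+1}-t^k\rangle$, which is at least $h(t^k)$.

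In both settings the left sides of (9) sum to at least $\sum_k\gamma_k[\Upsilon(t^k)+\Psi(g^k)]$. Summing (5) gives $t^{N+1}=\bar t+Sr$, where $r=\hat f-\hat g$. By Jensen's inequality and (6),

$$\Upsilon(\hat t)+\Psi(\hat g)\le\frac\varepsilon2+\frac{\|\bar t\|^2-\|\bar t+Sr\|^2}{2S}=\frac\varepsilon2-\langle\bar t,r\rangle-\frac S2\|r\|^2. \tag{10}$$

Convexity gives $\Psi(\hat f)\le\Psi(\hat g)+\langle\tau(\hat f),r\rangle$, so

$$\Upsilon(\hat t)+\Psi(\hat f)\le\frac\varepsilon2+\sum_{e\in E}\Big[\big(\tau_e(\hat f_e)-\bar t_e\big)r_e-\frac S2r_e^2\Big].$$

For $e\notin E'$ the summand is at most $(\tau_e(\hat f_e)-\bar t_e)^2/(2S)$. For $e\in E'$ it equals $-\frac S2r_e^2$, which is at most $-\frac S2v_e^2$ because $\hat g_e\le\bar f_e$. □

Theorem 1 of [1] uses the radius

$$R_N^2=\rho_N^2+\frac12\sum_{e\in E'}(\tilde t_e^N-\bar t_e)^2.$$

Here $\tilde t^N$ minimizes $F(t)+\sum_{e\in E'}\check f_e(t_e-\bar t_e)$ over $t_e\ge0$, $e\in E'$, with the other coordinates fixed at $\tau_e(\hat f_e)$. That theorem asserts that $N\ge2\tilde M_N^2R_N^2/\varepsilon^2$ implies

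$$0\le\Upsilon(\hat t)+\Psi(\check f)\le\varepsilon,\qquad 0\le\Upsilon(\hat t)-\Upsilon_*\le\varepsilon,\qquad 0\le\Psi(\check f)-\Psi_*\le\varepsilon. \tag{11}$$

The following corrected form has a weaker condition on $N$, since $\rho_N\le R_N$.

**Theorem 1.** *Let the steps be admissible and let $N+1\ge2\tilde M_N^2\rho_N^2/\varepsilon^2$. Then*

$$\Psi(\check f)-\Psi_*\le\Upsilon(\hat t)+\Psi(\check f)\le\varepsilon. \tag{12}$$

*All of (11) holds if and only if $\Psi(\check f)\ge\Psi_*$. This is so when $\check f\in\Theta X$, in particular when $E'=\varnothing$. It is also so when $E'=E$ and $\tilde t^N$ exists.*

**Proof.** The condition on $N$ says that $\rho_N^2/S\le\varepsilon/2$. Since $\Psi(\check f)\le\Psi(\hat f)$, Lemma 1 gives

$$\big[\Upsilon(\hat t)-\Upsilon_*\big]+\big[\Psi(\check f)-\Psi_*\big]=\Upsilon(\hat t)+\Psi(\check f)\le\varepsilon.$$

The first bracket is nonnegative. This proves (12), and shows that (11) holds exactly when the second bracket is nonnegative too.

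We always have $\check f\in Q$, so $\check f\in\Theta X$ implies $\Psi(\check f)\ge\Psi_*$. If $E'=E$ and $\tilde t^N$ exists, the positively homogeneous function $F(t)+\langle t,\check f\rangle$ is bounded below on $t\ge0$, and hence is nonnegative there. Then (3) gives $\Upsilon_*+\Psi(\check f)\ge F(t^*)+\langle t^*,\check f\rangle\ge0$. □

The usual dual estimate (compare [1, Corollary 1]) needs no condition on $\check f$.

**Corollary 1.** *Let the steps be admissible and let $R^2=\frac12\|t^*-\bar t\|^2$. If $N+1\ge2\tilde M_N^2R^2/\varepsilon^2$, then $0\le\Upsilon(\hat t)-\Upsilon_*\le\varepsilon$.*

**Proof.** By (3), $\Upsilon_*+\Psi(\hat g)\ge-\langle t^*,r\rangle$. Subtracting this from (10) gives

$$\Upsilon(\hat t)-\Upsilon_*\le\frac\varepsilon2+\langle t^*-\bar t,r\rangle-\frac S2\|r\|^2\le\frac\varepsilon2+\frac{R^2}S\le\varepsilon.\qquad\square$$

**Remark 1.** The extra condition for (11) cannot be dropped, even under the hypothesis of [1]. Send a unit demand over two routes. The first is a single edge of $E'$ with $\bar t_1=1$ and $\bar f_1=\frac12$. The second consists of two Beckmann edges, each with the BPR cost $\tau(z)=1+80z^4$. The optimum splits the demand equally, so $\Psi_*=\frac52$.

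Take $\varepsilon=1$, $N=1$ and $\gamma_0=\gamma_1=1$. Then $t^0=(1,1,1)$, $t^1=(\frac32,1,1)$ and $f^0=f^1=(1,0,0)$. Thus $\|f^0\|=\|f^1\|=1$, and these steps agree with both step rules of [1]. We obtain

$$\hat t=(\tfrac54,1,1),\qquad \check f=(\tfrac12,0,0),\qquad \tilde t_1^N=\arg\min_{t\ge0}\big\{-\min(t,2)+\tfrac12(t-1)\big\}=2.$$

Hence $R_N^2=\frac12$ and $N=2\tilde M_N^2R_N^2/\varepsilon^2$. But $\Upsilon(\hat t)=-\frac98$ and $\Psi(\check f)=\frac12$, so

$$\Upsilon(\hat t)+\Psi(\check f)=-\tfrac58<0,\qquad \Upsilon(\hat t)-\Upsilon_*=\tfrac{11}8>\varepsilon,\qquad \Psi(\check f)-\Psi_*=-2<0.$$

Clipping has discarded half of the demand. The other three inequalities of (11) always hold under the hypothesis of Theorem 1.

## 4. The second recovery rule: the plain average

The second rule of [1] returns $\hat f$ itself. This flow meets the demands, and $\|v\|$ measures its violation of the capacities. Put

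$$\tilde R^2=\frac12\sum_{e\in E'}(t_e^*-\bar t_e)^2.$$

Theorem 2 of [1] assumes $N\ge4\tilde M_N^2(\rho_N^2+5\tilde R^2)/\varepsilon^2$. It bounds the dual error, the absolute primal error, the gap and $\tilde R\|v\|$ by $\varepsilon$. The next theorem gives all of these conclusions.

**Theorem 2.** *Let the steps be admissible and let*

$$N+1\ge\frac{2\tilde M_N^2\,(\rho_N^2+4\tilde R^2)}{\varepsilon^2}.$$

*Then*

$$|\Upsilon(\hat t)-\Upsilon_*|+|\Psi(\hat f)-\Psi_*|\le\varepsilon,\qquad \sqrt2\,\tilde R\,\|v\|\le\varepsilon,$$

$$\Psi(\hat f)-\Psi_*\le\Upsilon(\hat t)+\Psi(\hat f)\le\varepsilon.$$

**Proof.** Put $c=\sqrt2\,\tilde R\|v\|$. Applying (3) at $t^*$ to $\hat f\in\Theta X$ and $\check f\in Q$ gives $\Upsilon_*+\Psi(\check f)\ge-\langle t^*,v\rangle$. The vector $v$ is supported on $E'$, so $\Psi(\hat f)=\Psi(\check f)+\langle\bar t,v\rangle$. By the Cauchy–Schwarz inequality,

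$$\Psi(\hat f)-\Psi_*\ge-\langle t^*-\bar t,v\rangle\ge-c.$$

Since $2c\le\frac S2\|v\|^2+4\tilde R^2/S$, Lemma 1 yields

$$\big[\Upsilon(\hat t)-\Upsilon_*\big]+\big[\Psi(\hat f)-\Psi_*+c\big]+c\le\frac\varepsilon2+\frac{\rho_N^2+4\tilde R^2}{S}\le\varepsilon.$$

Call the two brackets $a$ and $b$. Then $a,b,c\ge0$ and $a+b+c\le\varepsilon$. The assertions of the theorem are $a+|b-c|\le\varepsilon$, $c\le\varepsilon$ and $b-c\le a+b-c\le\varepsilon$, and each of them follows. □

## 5. Concluding remarks

**Remark 2.** The authors of [1] restrict themselves to constant steps when Beckmann edges are present. For $E'=E$ they allow $\gamma_k=\varepsilon/\|f^k\|^2$. With that rule both of their theorems can fail, which is why setting (b) uses a different $M_k$.

Let $E'=E$ and $\varepsilon=1$, and send a unit demand over two routes. Route A has 100 edges, each with free-flow cost $1$ and capacity $\frac12$. Route B is one edge with free-flow cost $124.75$ and capacity $2$. Here (4) reads

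$$t_e^{k+1}=\max\{\bar t_e,\ t_e^k+\gamma_k(f_e^k-\bar f_e)\},$$

so the cost of B never changes.

While A is shorter, $\gamma_k=\frac1{100}$ and the length of A grows by $\frac12$ per step. After 50 steps it equals 125. Then B is chosen, $\gamma_{50}=1$, and $t^{51}=\bar t$. The process therefore has period 51.

Whenever 51 divides $N+1$, the flow $\hat f=\check f$ sends $\frac13$ along A, whereas the optimum sends $\frac12$. Hence

$$\Psi(\hat f)-\Psi_*=\frac{24.75}{6}>4\varepsilon.$$

For all such $N$ we have $\tilde M_N^2=34$ and $\rho_N=0$. Any fixed $t\ge0$ that makes the two routes equally long can serve as $\tilde t^N$. So the iteration conditions of both theorems in [1] hold for all large $N$ of this form, while their conclusions fail.

An explicit adaptive rule that uses only the norms $\|f^k\|$ is $\gamma_k=\varepsilon/\max_{j\le k}\|f^j\|^2$. It is admissible under (a) in every mixed model.

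**Remark 3.** Lemma 1 does not use the relation $\Upsilon_*=-\Psi_*$, and in fact implies it. Adding the two inequalities in (3) with $f=g$ optimal for (1) gives $\Upsilon_*+\Psi_*\ge0$.

Conversely, take the constant step $\varepsilon/\max_{f\in\Theta X}\|f\|^2$ and let $N\to\infty$. Then $S\to\infty$, while $\rho_N$ stays bounded because $\Theta X$ is compact. Since $\Upsilon(\hat t)\ge\Upsilon_*$ and $\Psi\ge0$, inequality (8) forces $v\to0$. Every limit point of $\hat f$ is therefore feasible, and (8) gives $\Upsilon_*+\Psi_*\le\varepsilon/2$. As $\varepsilon>0$ is arbitrary, the relation follows.
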